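# A SHORT PROOF OF ALMOST SURE CONVERGENCE FOR A SINGLE-PROJECTION MOMENTUM ALGORITHM FOR STOCHASTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora, Nwawuru and Yao introduced a single-projection method with momentum and an adaptive stepsize for stochastic variational inequalities. Their main theorem states that its iterates converge almost surely to a solution. We give a short, self-contained proof. Deleting one or two samples from a minibatch shows that the oracle error is a martingale difference plus a summable remainder, and the rest of the argument runs along a single sample path. The proof needs only second moments and covers every momentum parameter in $[0,1]$.

**Keywords.** Stochastic variational inequality; Forward-backward-forward method; Adaptive stepsize; Algorithmic stability.

## 1. Introduction

Let $X\subset\mathbb R^n$ be nonempty, closed and convex, and let $F(x)=\mathbb E[f(x,\xi)]$ be accessible only through samples of a random element $\xi$. The stochastic variational inequality asks for a point $x^\star\in X$ with

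$$\langle F(x^\star),x-x^\star\rangle\ge0,\qquad\forall x\in X. \tag{1.1}$$

We write $X^*$ for its solution set.

Jiang and Xu [1] applied stochastic approximation to (1.1) for strongly monotone $F$. Boţ, Mertikopoulos, Staudigl and Vuong [2] treated pseudomonotone $F$ with a minibatch version of Tseng's forward-backward-forward method [3]. Their method uses a known Lipschitz constant and two independent batches per iteration, so its oracle errors are martingale differences. This property is lost when a batch is evaluated at a point computed from that same batch. Iusem, Jofré, Oliveira and Thompson [4] met such errors in a line search and controlled them by empirical process theory. Yoon and Loizou [5] showed that reusing a sample can make a convergent extragradient scheme diverge.

Ezeora, Nwawuru and Yao [6] combine Tseng's step with an adaptive stepsize and a momentum term modelled on C-FISTA [7]. They use one batch for both evaluations. Their main result, [6, Theorem 4.6], is almost sure convergence when the batch sizes satisfy $\sum_k1/N_k<\infty$.

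The proof in [6], which is the only one we know, passes through five lemmas, estimates for the natural residual and the Robbins–Siegmund theorem [8]. The key bound on the reused batch, [6, Lemma 4.3], is stated without proof, with a reference to similar lemmas in [9, 10]. We have not examined those two lemmas and do not use them.

### Motivation and contributions

Our aim is a proof of [6, Theorem 4.6] that includes the analysis of the reused batch and is nevertheless shorter than the original.

(a) The oracle error is handled by one elementary second-moment computation (Lemma 4.3). No empirical process bound or higher-moment inequality is needed.

(b) One linear recursion describes the momentum. It gives the Lyapunov function and also shows that all the sequences approach one another. The golden-ratio bound on the momentum parameter turns out to be unnecessary.

(c) The logarithm of the Lyapunov function, minus the partial sums of a convergent series, is eventually nonincreasing. This replaces the residual estimates, the conditional recursions and the Robbins–Siegmund theorem.

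The technique in (a) comes from the theory of algorithmic stability [11]. The covariance identity (4.9) is the device of Feldman and Vondrák [12], in the form given by Bousquet, Klochkov and Zhivotovskiy [13]. Deng and Gao [14] applied stability to minibatch proximal steps, and the preprint [15] uses a closely related two-sample splitting for such steps. The one-step estimate is Tseng's [3], and the stepsize argument is the usual one for this rule (see [16]). Weighted sums of two squared distances serve as Lyapunov functions in [6], and the final use of a countable dense set of solutions is standard (see [17]).

**Organization.** Section 2 records the two textbook facts we use. Section 3 states the assumptions and the algorithm, Section 4 contains the proof, and Section 5 concludes.

## 2. Preliminaries

We use the Euclidean inner product and norm, and write $\Pi_X$ for the projection onto $X$.

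**Lemma 2.1** ([18]). *The map $\Pi_X$ is nonexpansive. A point $p\in X$ equals $\Pi_X(v)$ if and only if $\langle v-p,p-x\rangle\ge0$ for all $x\in X$. In particular, if $p=\Pi_X(p-\lambda F(p))$ for some $\lambda>0$, then $p\in X^*$.*

**Lemma 2.2** ([19]). *Let $\{Z_k\}$ be real random variables. The series $\sum_kZ_k$ converges almost surely (a.s.) in each of the following cases:*

*(i) $\sum_k\mathbb E|Z_k|<\infty$;*

*(ii) $\{Z_k\}$ is a martingale difference sequence and $\sum_k\mathbb EZ_k^2<\infty$.*

## 3. Assumptions and the Algorithm

**Assumption 3.1.**

(i) $X$ is nonempty, closed and convex, and $X^*\ne\emptyset$.

(ii) $\langle F(y),y-x\rangle\ge0$ for all $x\in X^*$ and $y\in X$.

(iii) The map $f$ is measurable. For almost every $\xi$, the map $f(\cdot,\xi):\mathbb R^n\to\mathbb R^n$ is Lipschitz with constant $\mathcal L(\xi)$, where $\mathbb E\mathcal L(\xi)^2<\infty$.

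(iv) $\mathbb E\|f(z,\xi)\|^2<\infty$ for some $z\in\mathbb R^n$.

**Algorithm 1** ([6]). Fix $x_0=z_0\in\mathbb R^n$, $\lambda_0>0$, $\mu\in(0,1)$ and $\eta\in[0,1]$. Fix numbers $\theta_k\in[\underline\theta,1]$ with $\underline\theta>0$, numbers $\gamma_k\ge0$ with $\sum_k\gamma_k<\infty$, and positive integers $N_k$ with $\sum_k1/N_k<\infty$. Let the $\xi_{j,k}$ be independent copies of $\xi$, and put

$$G_k(x)=\frac1{N_k}\sum_{j=1}^{N_k}f(x,\xi_{j,k}).$$

For $k=0,1,2,\dots$, compute

$$
\begin{aligned}
s_k&=(1-\eta)x_k+\eta z_k,\\
y_k&=\Pi_X\big(s_k-\lambda_kG_k(s_k)\big),\\
d_k&=s_k-y_k-\lambda_k\big(G_k(s_k)-G_k(y_k)\big),\\
x_{k+1}&=s_k-\theta_kd_k,\\
z_{k+1}&=\frac{\eta}{1+\eta}z_k+\frac1{1+\eta}s_k+\eta(x_{k+1}-s_k),\\
\lambda_{k+1}&=\min\left\{\lambda_k+\gamma_k,\ \frac{\mu\|s_k-y_k\|}{\|G_k(s_k)-G_k(y_k)\|}\right\}.
\end{aligned}
$$

The last quotient is read as $+\infty$ when its denominator vanishes.

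**Remark 3.2.** The hypotheses of [6, Theorem 4.6] imply those above. That theorem also requires pseudomonotonicity, moments of $\mathcal L$ of every order, and $\eta\le(\sqrt5-1)/2$. Theorem 4.4 below therefore contains it.

## 4. Convergence Analysis

Assumption 3.1 is in force throughout. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the batches drawn before iteration $k$, so that $x_k,z_k,s_k,\lambda_k$ are $\mathcal F_k$-measurable. The map $F$ is Lipschitz with constant $L:=\mathbb E\mathcal L(\xi)$. Put

$$e_k:=G_k(y_k)-F(y_k),\qquad \bar\lambda:=\lambda_0+\sum_k\gamma_k,\qquad c:=\frac{1-\mu^2}{3}.$$

By the definition of $d_k$, the projection step can be written as

$$y_k=\Pi_X\big(y_k+d_k-\lambda_k(F(y_k)+e_k)\big). \tag{4.1}$$

We first deal with the stepsize.

**Lemma 4.1.** *We have $0<\lambda_k\le\bar\lambda$ for all $k$. Almost surely, $\lambda_k$ tends to a limit $\lambda_*>0$, and*

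$$\|d_k-(s_k-y_k)\|^2\le(1-2c)\|s_k-y_k\|^2\quad\text{for all large }k. \tag{4.2}$$

*Proof.* The stepsizes are positive, and $\lambda_k+\sum_{i\ge k}\gamma_i$ is nonincreasing. Hence $\lambda_k\le\bar\lambda$ and $\lambda_k$ converges.

The map $G_k$ is Lipschitz with constant $\widehat L_k:=N_k^{-1}\sum_j\mathcal L(\xi_{j,k})$, and $\mathbb E(\widehat L_k-L)^2=\operatorname{Var}(\mathcal L(\xi))/N_k$. By Lemma 2.2(i), $\widehat L_k\to L$ a.s., so $\Lambda:=1+\sup_k\widehat L_k$ is a.s. finite. Since $\lambda_{k+1}\ge\min\{\lambda_k,\mu/\Lambda\}$, we get $\lambda_*\ge\min\{\lambda_0,\mu/\Lambda\}>0$. Finally,

$$\|d_k-(s_k-y_k)\|=\lambda_k\|G_k(s_k)-G_k(y_k)\|\le\mu\frac{\lambda_k}{\lambda_{k+1}}\|s_k-y_k\|.$$

This gives (4.2), because $\lambda_k/\lambda_{k+1}\to1$ and $\mu^2<1-2c$. ∎

Next we rewrite the momentum. Put $\alpha:=\eta(1-\eta)$ and $q:=\alpha/(1+\eta)$, both of which lie in $[0,1/4]$. Define

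$$u_0:=0,\qquad u_{k+1}:=qu_k+\theta_kd_k,\qquad t_k:=x_k+u_k. \tag{4.3}$$

The updates give $z_{k+1}-x_{k+1}=q(z_k-x_k)+(1-\eta)\theta_kd_k$, so $z_k-x_k=(1-\eta)u_k$ by induction. With $\beta:=\alpha+q\le1/2$, it follows that

$$z_k=x_k+(1-\eta)u_k,\qquad s_k=x_k+\alpha u_k,\qquad t_{k+1}=s_k+qu_k=x_k+\beta u_k. \tag{4.4}$$

For $x\in X^*$, define the $\mathcal F_k$-measurable variable

$$V_k:=1+\|x_k-x\|^2+a\|t_k-x\|^2,\qquad a:=\frac{\alpha}{1-\beta}.$$

**Lemma 4.2.** *For every $x\in X^*$ and every $k$, we have $V_k\ge1+\|s_k-x\|^2$ and*

$$V_{k+1}-V_k\le\theta_k\Big(\|d_k-(s_k-y_k)\|^2-\|s_k-y_k\|^2+2\lambda_k\langle e_k,x-y_k\rangle\Big). \tag{4.5}$$

*Proof.* By (4.4), $s_k=(1-\alpha)x_k+\alpha t_k$ and $t_{k+1}=(1-\beta)x_k+\beta t_k$. Convexity of the squared norm and $a(1-\beta)=\alpha$ give

$$1+\|s_k-x\|^2+a\|t_{k+1}-x\|^2\le V_k.$$

This proves the first claim. Together with $\theta_k\le1$, it also gives

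$$V_{k+1}-V_k\le\|s_k-\theta_kd_k-x\|^2-\|s_k-x\|^2\le\theta_k\big(\|d_k\|^2-2\langle d_k,s_k-y_k\rangle-2\langle d_k,y_k-x\rangle\big).$$

By (4.1), Lemma 2.1 and Assumption 3.1(ii),

$$\langle d_k,y_k-x\rangle\ge\lambda_k\langle F(y_k)+e_k,y_k-x\rangle\ge\lambda_k\langle e_k,y_k-x\rangle.$$

Inserting this and completing the square yields (4.5). ∎

The error $e_k$ need not have conditional mean zero, because $y_k$ depends on the batch that defines $G_k$. The next lemma exploits the fact that each single sample moves $y_k$ by only $O(1/N_k)$.

**Lemma 4.3.** *Let $R_k:=1+\|s_k\|$. There are a constant $C$ and $\mathcal F_{k+1}$-measurable vectors $m_k,r_k$ such that, for all $k$,*

$$\frac{e_k}{R_k}=m_k+r_k,\qquad\mathbb E[m_k\mid\mathcal F_k]=0,\qquad\mathbb E\|m_k\|^2\le\frac C{N_k},\qquad\mathbb E\|r_k\|\le\frac C{N_k}.$$

*Proof.* Put $g(x,\xi):=f(x,\xi)-F(x)$ and $M(\xi):=\mathcal L(\xi)+L+\|g(0,\xi)\|$. By Assumption 3.1(iii)–(iv), $\kappa:=\mathbb EM(\xi)^2$ is finite, and

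$$\mathbb Eg(x,\xi)=0,\qquad\|g(x,\xi)-g(x',\xi)\|\le M(\xi)\|x-x'\|,\qquad\|g(x,\xi)\|\le M(\xi)(1+\|x\|). \tag{4.6}$$

It suffices to prove the bounds conditionally on $\mathcal F_k$. We therefore drop the index $k$, treat $s,\lambda,R$ as constants, and take expectations over the current batch $\xi_1,\dots,\xi_N$. Write $g_i:=g(\cdot,\xi_i)$ and $M_i:=M(\xi_i)$, and set

$$\bar y:=\Pi_X(s-\lambda F(s)),\qquad m:=\frac1{NR}\sum_ig_i(\bar y),\qquad r:=\frac1{NR}\sum_i\big(g_i(y)-g_i(\bar y)\big).$$

Then $e/R=m+r$. Since $\Pi_X$ and $F$ are Lipschitz and $\lambda\le\bar\lambda$, we have $1+\|\bar y\|\le C_0R$ for a deterministic constant $C_0$ independent of $k$. The vectors $g_i(\bar y)$ are independent and centred, so $\mathbb Em=0$ and $\mathbb E\|m\|^2\le\kappa C_0^2/N$.

To bound $r$, note that

$$y=\Pi_X\Big(s-\lambda F(s)-\frac\lambda N\sum_lg_l(s)\Big).$$

Define $y^i$ by deleting the term $l=i$ from this sum. For $j\ne i$, define $y^{ij}$ by deleting the terms $l=i$ and $l=j$. With $h:=\lambda R/N$, nonexpansiveness, (4.6) and independence give

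$$\|y-y^i\|\le hM_i,\qquad\|y^i-y^{ij}\|\le hM_j,\qquad\mathbb E\|y^i-\bar y\|^2\le Nh^2\kappa. \tag{4.7}$$

Now write

$$NR\,r=\sum_i\big(g_i(y)-g_i(y^i)\big)+\sum_iA_i,\qquad A_i:=g_i(y^i)-g_i(\bar y). \tag{4.8}$$

The first sum has expected norm at most $\sum_ih\,\mathbb EM_i^2=Nh\kappa$. In the second sum, $\mathbb E\|A_i\|^2\le Nh^2\kappa^2$, because $M_i$ is independent of $y^i$.

For $i\ne j$, put $B_{ij}:=g_i(y^i)-g_i(y^{ij})$, so that $\|B_{ij}\|\le hM_iM_j$ by (4.7). Then

$$\mathbb E\langle A_i,A_j\rangle=\mathbb E\langle B_{ij},A_j\rangle=\mathbb E\langle B_{ij},B_{ji}\rangle\le h^2\kappa^2. \tag{4.9}$$

All the vectors here are square integrable. The first equality holds because $A_i-B_{ij}=g_i(y^{ij})-g_i(\bar y)$ does not involve $\xi_j$, while $A_j$ integrates to zero over $\xi_j$. The second holds because $A_j-B_{ji}$ does not involve $\xi_i$, while $B_{ij}$ integrates to zero over $\xi_i$.

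Summing over $i$ and $j$ gives $\mathbb E\|\sum_iA_i\|^2\le2N^2h^2\kappa^2$. By (4.8),

$$\mathbb E\|r\|\le(1+\sqrt2)\frac{h\kappa}{R}\le\frac{3\kappa\bar\lambda}{N}.\qquad∎$$

We can now prove the convergence theorem.

**Theorem 4.4.** *Under Assumption 3.1, the sequences $\{x_k\}$, $\{z_k\}$, $\{s_k\}$ and $\{y_k\}$ of Algorithm 1 converge almost surely to one and the same random point $x^\star\in X^*$.*

*Proof.* Fix $x\in X^*$. Insert (4.2) and the bound

$$2\lambda_k\langle e_k,s_k-y_k\rangle\le c\|s_k-y_k\|^2+\frac{\bar\lambda^2}{c}\|e_k\|^2$$

into (4.5). Almost surely, for all large $k$,

$$V_{k+1}-V_k\le\zeta_k-c\,\underline\theta\,\|s_k-y_k\|^2,\qquad\zeta_k:=2\theta_k\lambda_k\langle e_k,x-s_k\rangle+\frac{\bar\lambda^2}c\|e_k\|^2. \tag{4.10}$$

*Step 1: the series $\sum_k\zeta_k/V_k$ converges a.s.* By Lemma 4.3, for every $k$,

$$\frac{\zeta_k}{V_k}=\langle w_k,m_k\rangle+\langle w_k,r_k\rangle+\frac{\bar\lambda^2R_k^2}{cV_k}\|m_k+r_k\|^2,\qquad w_k:=\frac{2\theta_k\lambda_kR_k}{V_k}(x-s_k).$$

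Since $V_k\ge1+\|s_k-x\|^2$, both $R_k^2/V_k$ and $\|w_k\|$ are bounded by a deterministic constant. Moreover, $w_k$ is $\mathcal F_k$-measurable. Thus $\sum_k\langle w_k,m_k\rangle$ converges a.s. by Lemma 2.2(ii). By Lemma 2.2(i), $\sum_k\|m_k\|^2$ and $\sum_k\|r_k\|$ are a.s. finite. Hence the other two terms are a.s. summable, and $e_k/R_k\to0$ a.s.

*Step 2: $\|s_k-x\|$ converges a.s.* Work on a sample path on which the preceding almost sure statements hold, and put

$$U_k:=\log V_k-\sum_{i<k}\frac{\zeta_i}{V_i}.$$

This sequence is bounded below, by Step 1 and $V_k\ge1$. Since $\log V_{k+1}-\log V_k\le(V_{k+1}-V_k)/V_k$, inequality (4.10) gives

$$U_{k+1}\le U_k-c\,\underline\theta\,\frac{\|s_k-y_k\|^2}{V_k}\quad\text{for all large }k.$$

So $U_k$ converges. Consequently $V_k$ has a finite limit and $s_k-y_k\to0$.

In particular $\{s_k\}$ is bounded, so $e_k\to0$. Also $d_k\to0$ by (4.2), and then $u_k\to0$ by (4.3), as $q<1$. By (4.4), each of $x_k,z_k,t_k$ differs from $s_k$ by a sequence tending to zero. Thus $V_k=1+(1+a)\|s_k-x\|^2+o(1)$, and $\|s_k-x\|$ converges.

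*Step 3: the limit.* Let $D$ be a countable dense subset of $X^*$. Almost surely, the conclusions of Step 2 hold for all $x\in D$ at once. On such a path, let $x^\star$ be a cluster point of the bounded sequence $\{s_k\}$. Passing to the limit in (4.1) along a subsequence gives

$$x^\star=\Pi_X\big(x^\star-\lambda_*F(x^\star)\big),$$

so $x^\star\in X^*$ by Lemma 2.1. For each $x\in D$, the limit of $\|s_k-x\|$ must equal $\|x^\star-x\|$. Therefore

$$\limsup_k\|s_k-x^\star\|\le2\inf_{x\in D}\|x^\star-x\|=0.$$

Hence $s_k\to x^\star$, and by Step 2 the sequences $x_k$, $z_k$ and $y_k$ have the same limit. ∎

**Remark 4.5.** The cancellation in (4.9) is what permits the condition $\sum_k1/N_k<\infty$. The Lipschitz bound alone gives $\mathbb E\|r_k\|=O(N_k^{-1/2})$, and this need not be summable. The order $1/N_k$ obtained for $r_k$ is sharp. Indeed, take $X=\mathbb R$ and $f(x,\xi)=\xi x$ with $\xi=\pm1$ equally likely. Then $\mathbb E[e_k\mid\mathcal F_k]=-\lambda_ks_k/N_k$.

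**Remark 4.6.** The proof also settles three points that need justification in [6].

- The proof of [6, Theorem 4.6] uses $\lambda_*>0$, whereas [6, Lemma 4.1] gives only $\lambda_*\ge0$. Lemma 4.1 above proves positivity.
- The error term in [6, Lemma 4.2] is a product of norms, whereas [6, Lemma 4.3] concerns a signed inner product. Inequality (4.5) keeps the sign.
- In [6, (4.29)], conditional expectations are taken in an inequality valid only beyond a random index, which need not be a stopping time. Here (4.10) is used only along sample paths.

## 5. Conclusion

The almost sure convergence theorem of Ezeora, Nwawuru and Yao follows from Tseng's inequality, a second-moment computation for the reused batch, and the convergence of one eventually monotone sequence. The only results quoted are the textbook Lemmas 2.1 and 2.2. The argument works with second moments and for all $\eta\in[0,1]$. The separate rate estimate [6, Theorem 4.8], which assumes strong pseudomonotonicity and geometrically growing batches, is not considered here.

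## References

[1] H. Jiang and H. Xu. Stochastic approximation approaches to the stochastic variational inequality problem. *IEEE Transactions on Automatic Control*, 53:1462–1475, 2008.

[2] R. I. Boţ, P. Mertikopoulos, M. Staudigl, and P. T. Vuong. Minibatch forward-backward-forward methods for solving stochastic variational inequalities. *Stochastic Systems*, 11:112–139, 2021.

[3] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431–446, 2000.

[4] A. N. Iusem, A. Jofré, R. I. Oliveira, and P. Thompson. Variance-based extragradient methods with line search for stochastic variational inequalities. *SIAM Journal on Optimization*, 29:175–206, 2019.

[5] T. Yoon and N. Loizou. On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182, 2026.

[6] J. N. Ezeora, F. O. Nwawuru, and J.-C. Yao. C-FISTA-inspired single-projection algorithm for stochastic variational inequalities with applications in network bandwidth allocation problem. *Journal of Decision Making and Healthcare*, 3(2):78–107, 2026.

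[7] C. Garner and S. Zhang. Linearly-convergent FISTA variant for composite optimization with duality. *Journal of Scientific Computing*, 94:Article ID 65, 2023.

[8] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[9] M. Dilshad, I. Al-Dayel, F. O. Nwawuru, and J. N. Ezeora. On quasi-monotone stochastic variational inequalities with applications. *Axioms*, 14:Article ID 912, 2025.

[10] S. Wang, H. Tao, R. Lin, and Y. J. Cho. A self-adaptive stochastic subgradient extragradient algorithm for the stochastic pseudomonotone variational inequality problem with application. *Zeitschrift für Angewandte Mathematik und Physik*, 73:Article ID 164, 2022.

[11] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

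[12] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. In *Advances in Neural Information Processing Systems*, 2018. arXiv:1812.09859.

[13] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020. arXiv:1910.07833.

[14] Q. Deng and W. Gao. Minibatch and momentum model-based methods for stochastic weakly convex optimization. arXiv:2106.03034, 2021.

[15] *Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization.* Preprint, arXiv:2612.46078.

[16] H. Liu and J. Yang. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Computational Optimization and Applications*, 77:491–508, 2020.

[17] P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25:1221–1248, 2015.

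[18] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York, 2011.

[19] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
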